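\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\diag}{\operatorname{diag}}
\newcommand{\ent}{\operatorname{ent}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\G}{\mathcal G}
\newcommand{\one}{\mathbf 1}

\title{\bf A Sharp Threshold for Global Optimization\\ in Bayesian Variable Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bayesian variable selection can be carried out by integrating out the regression
coefficients and the noise variance, and optimizing over the prior variances. The
resulting loss is not convex. A difference-of-convex (DC) algorithm was recently
shown to reach its global optimum at a linear rate, under three assumptions on the
landscape, one of which excludes the stationary points that could trap the
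algorithm. In this article, we determine when all three can be dropped. For
normalized predictors, we find an explicit threshold on the curvature of the
negative log-prior. Above it, the DC algorithm converges to the global optimum for
every design, response and starting point, at an explicit linear rate. For every
monotone shrinkage prior that falls below it somewhere, spurious local optima exist
and approximating the global optimum is NP-hard. For type-II maximum likelihood,
where no prior is used, we obtain the same convergence guarantee under a convex
budget constraint with a computable range of budgets. The convergence results allow
group and order constraints, collinear predictors, and more predictors than
observations. The threshold is low enough to admit a prior whose unique mode attains
the lasso rate and selects the correct variables.
\end{abstract}

\section{Introduction}

A common Bayesian route to variable selection gives each regression coefficient its
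own prior variance and lets the data decide which variances are negligible. Both
spike-and-slab priors \citep{george} and continuous shrinkage priors
\citep{carvalho} work this way. We study the conjugate model
\[
y\mid\theta,\sigma^2\sim \text{N}(X\theta,\sigma^2I_n),\qquad
\theta\mid\sigma^2,D\sim \text{N}(0,\sigma^2D^{-1}),\qquad
\sigma^2\sim\operatorname{IG}(a_0,b_0),
\]
with $X=[x_1,\dots,x_p]\in\mathbb R^{n\times p}$, $a_0,b_0>0$, and precisions
$D=\diag(d_1,\dots,d_p)$ restricted to $d_j\in[a,b]$, where $0<a<b$. One estimates
$D$ by maximizing its marginal likelihood (type-II maximum likelihood) or its
marginal posterior. Predictor $j$ is \emph{pruned} if $d_j=b$.

\citet{duan} proposed a difference-of-convex (DC) algorithm for this task. Theorem~2
of that paper states that, after a warm-up period, the gap to the global optimum
shrinks by a factor $1/(1+\mu)$ per iteration. The theorem is stated for the marginal
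likelihood and carries over to the marginal posterior. It assumes (A1) a quadratic
upper bound on the gap near the optimal set, (A2) a local error bound, and (A3) that
every stationary point is globally optimal if its normal-cone multiplier obeys the
bound satisfied by the iterates. The constant $\mu$ comes from a compactness argument.

These assumptions leave much open. Condition (A3) is close to the conclusion, and no
way of checking it is given. Condition (A1) fails whenever an optimum in the box
prunes a predictor with a non-zero multiplier: moving $d_j$ from $b$ to $b-\epsilon$
then raises the loss by order $\epsilon$, while (A1) allows only order $\epsilon^2$.

In this article, we prove global linear convergence without (A1)--(A3), from the
first iteration, and with an explicit $\mu$. We assume nothing about the data beyond
a scaling of the columns. For the marginal posterior, this holds when the curvature of
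the prior exceeds an explicit threshold (Theorem~\ref{thm:global}). The threshold is
exact among monotone shrinkage priors: below it, no polynomial-time algorithm finds the
optimum on all data sets unless $\mathrm P=\mathrm{NP}$ (Theorem~\ref{thm:sharp}). For
the marginal likelihood, we obtain the same guarantee on a family of convex constraint
sets (Theorem~\ref{thm:typeII}). Lastly, we exhibit a prior above the threshold whose
mode is quick to compute and statistically accurate
(Theorems~\ref{thm:fast} and~\ref{thm:stat}).

Three lines of work are related to ours. First, the closest structural result is due
to \citet{seeger}. For known noise variance, they characterized when an objective of
the same form is convex for all designs of arbitrary scale. In our notation, their
condition forces the slope of the negative log-prior to rise by $(b-a)/2$ across the
box. We show that for normalized columns a rise of order $\log b$ is enough, which is
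the size of penalty that variable selection needs in any case. Second, there is a large
literature on sparse Bayesian learning, beginning with \citet{tipping}. Recently,
\citet{li} studied how the hyperprior affects sparsity and local optimality, and
\citet{ollila} gave algorithms that approach stationarity at rate $O(t^{-1/2})$. Our
guarantees concern the global optimum. Third, \citet{yao} proved global linear
convergence of DC algorithms under a Polyak--\L ojasiewicz type hypothesis, and
\citet{chen} proved hardness for regression with concave penalties on the coefficients.
We need no such hypothesis, and our hardness result is for the marginalized loss, where
it applies to many convex penalties as well.

\section{Marginal posterior and difference-of-convex optimization}

\subsection{Curvature of the loss function}

Throughout, we assume $\|x_j\|\le1$ for all $j$. This is a choice of units: for
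standardized predictors, replace $X$ by $X/\sqrt n$ and $D$ by $D/n$. We work with the
variances $\gamma_j=1/d_j$, and write
\[
\Gamma=\diag(\gamma),\qquad C=I_n+X\Gamma X^\top,\qquad
r=b_0+\tfrac12y^\top C^{-1}y,\qquad c=a_0+\tfrac n2 .
\]
Up to constants, the negative log-marginal likelihood and the negative log-marginal
posterior of $D$ are
\[
f(\gamma)=\tfrac12\log|C|+c\log r,\qquad
F(\gamma)=f(\gamma)+\sum_{j=1}^p\psi(\gamma_j).
\]
Here $\psi(x)=-\log\pi_0(1/x)$, where $\pi_0$ is the prior density of each $d_j$. We
assume $\psi\in C^2[1/b,1/a]$, and call the prior a \emph{monotone shrinkage prior} if
$\psi$ is non-decreasing. Type-II maximum likelihood is the case $\psi=0$.

We minimize $F$ over a non-empty closed convex set $\G\subseteq[1/b,1/a]^p$, and denote
the minimum by $F^\star$. The box, group and order constraints of \citet{duan} are all
of this form, since equalities and orderings among the $d_j$ are equalities and
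orderings among the $\gamma_j$. A point $\gamma\in\G$ is \emph{stationary} if
$\langle\nabla F(\gamma),z-\gamma\rangle\ge0$ for all $z\in\G$.

The threshold is given by the function
\begin{equation}\label{eq:omega}
\omega(x)=\sup_{\nu>1}\frac{\nu}{(1+\nu x)^2}=
\begin{cases}1/(4x),&0<x\le1,\\ 1/(1+x)^2,&x\ge1.\end{cases}
\end{equation}
Note that $\omega(x)\le\min\{1/(4x),\,1/x^2\}$ for all $x>0$.

\begin{theorem}\label{thm:curv}
For all $X$, $y$ and $\gamma\in(0,\infty)^p$,
\[
-\tfrac12\diag\{\omega(\gamma_j)\}_{j=1}^p\ \preceq\ \nabla^2f(\gamma)\ \preceq\ 2c\,\Gamma^{-1}.
\]
\end{theorem}

\begin{remark}
Neither bound involves $p$, the response, or the correlations among predictors. The
convexity theorem of \citet{seeger} corresponds to the lower bound with
$1/\gamma_j^2$ in place of $\omega(\gamma_j)$. The gain is largest at small variances,
where pruning takes place.
\end{remark}

\subsection{Difference-of-convex algorithm}

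Following \citet{duan}, write $f=-\frac12\log|D|-h$ with
$h=-\frac12\log|X^\top X+D|-c\log r$. The function $h$ is convex in $D$, because the
log-determinant is concave and so is
$y^\top C^{-1}y=\min_\theta(\|y-X\theta\|^2+\theta^\top D\theta)$. Its partial
derivatives are $\partial h/\partial d_j=-m_j$, where
\[
m_j(\gamma)=\tfrac12[(X^\top X+D)^{-1}]_{jj}+\frac{c}{2r}\hat\theta_j^2,\qquad
\hat\theta=(X^\top X+D)^{-1}X^\top y .
\]
The DC algorithm linearizes $h$ in $D$ and minimizes the result. In terms of variances,
\begin{equation}\label{eq:dc}
\gamma^{(t+1)}\in\underset{z\in\G}{\arg\min}\ \sum_{j=1}^p
\Bigl\{\tfrac12\log z_j+\psi(z_j)+\frac{m_j(\gamma^{(t)})}{z_j}\Bigr\}.
\end{equation}
For $\psi=0$, this is the exact subproblem analyzed in Theorem~2 of \citet{duan}. If
$\psi$ is convex and non-decreasing, the objective in \eqref{eq:dc} is strictly convex
in the precisions $1/z_j$. Over the box, it splits into $p$ scalar problems. The rates
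below involve the constant
\[
L=b\,(b+2c).
\]

\subsection{Global optimality}

The behavior of the algorithm is decided by the sign of
\[
\kappa=\min_{1/b\le x\le1/a}\bigl\{\psi''(x)-\tfrac12\omega(x)\bigr\},
\]
which can be computed before seeing any data.

\begin{theorem}\label{thm:global}
Let $X$, $y$, $\G$ and $\gamma^{(0)}\in\G$ be arbitrary, and let $\gamma^{(t)}$ follow
\eqref{eq:dc}.
\begin{enumerate}
\item[(i)] If $\kappa>0$, then $F$ has exactly one stationary point $\gamma^\star$ in
$\G$, which is its global minimizer. With $\mu=\kappa/L$,
\begin{equation}\label{eq:rate}
F(\gamma^{(t+1)})-F^\star\le\frac1{1+\mu}\bigl\{F(\gamma^{(t)})-F^\star\bigr\}
\qquad\text{for all }t\ge0,
\end{equation}
and $\|\gamma^{(t)}-\gamma^\star\|^2\le(2/\kappa)\{F(\gamma^{(t)})-F^\star\}$.
\item[(ii)] If $\kappa=0$, then every stationary point is a global minimizer, and
$F(\gamma^{(t)})-F^\star\le2L\operatorname{diam}(\G)^2/(t+2)$ for all $t\ge1$.
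\end{enumerate}
\end{theorem}

The rate $\mu$ depends on the prior, the box and $n$, and not on $p$, $X$ or $y$. The
next theorem shows that the condition $\kappa\ge0$ cannot be relaxed at any point of
the interval, even if one changes the algorithm.

\begin{theorem}\label{thm:sharp}
Fix $a,b,a_0,b_0$ and a monotone shrinkage prior with $\kappa<0$. Let
$\G=[1/b,1/a]^p$.
\begin{enumerate}
\item[(i)] There is a data set $(X,y)$ with unit-norm columns for which $F$ has a strict
local minimizer that is not global, and also a non-optimal stationary point in the
interior of $\G$.
\item[(ii)] There is $\epsilon_0>0$ such that, unless $\mathrm P=\mathrm{NP}$, no
polynomial-time algorithm returns $\gamma\in\G$ with $F(\gamma)\le F^\star+\epsilon_0p$
for every rational input $(X,y)$ with $\max_j\|x_j\|\le1$.
\end{enumerate}
\end{theorem}

\begin{remark}
An interior stationary point has multiplier zero, so it is covered by (A3) whatever the
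multiplier bound. Hence, for monotone shrinkage priors on the box, (A3) holds for all
data sets if and only if $\kappa\ge0$. Every concave non-decreasing $\psi$ has
$\kappa<0$, including $\psi=0$ and linear $\psi$ of any slope.
\end{remark}

\subsection{Type-II maximum likelihood via an additional constraint}

We now return to $\psi=0$. By Theorem~\ref{thm:sharp}, the box alone cannot give a
guarantee for all data. One more convex constraint can. Define
\[
\ent(x)=x\log(bx)-x,\qquad
\KL(z,\gamma)=\sum_{j=1}^p\Bigl(z_j\log\frac{z_j}{\gamma_j}-z_j+\gamma_j\Bigr),
\qquad K_0=1+\tfrac14\log\frac ba .
\]
Then $\ent'(x)=\log(bx)\ge0$ on $[1/b,1/a]$ and $\ent''(x)=1/x$, and $\KL$ is the
Bregman divergence of $\sum_j\ent(\gamma_j)$. For any fixed $\beta\ge0$, define the
budget function
\[
H(\gamma)=\sum_{j=1}^p\{\ent(\gamma_j)+\beta\gamma_j\}.
\]
Since $H$ is convex and non-decreasing in $\gamma$, the constraint $H\le B$ is convex in
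both the variances and the precisions.

\begin{theorem}\label{thm:typeII}
Let $\psi=0$, and let $X$ and $y$ be arbitrary.
\begin{enumerate}
\item[(i)] Suppose that some $\gamma^\star\in\G$ satisfies
\begin{equation}\label{eq:growth}
f(\gamma)-f(\gamma^\star)\ge(K_0-\tfrac18)\KL(\gamma,\gamma^\star)
\qquad\text{for all }\gamma\in\G .
\end{equation}
Then $\gamma^\star$ is the only stationary point. From every starting point, the
iterates \eqref{eq:dc} satisfy \eqref{eq:rate} with $\mu=a/(8L)$.
\item[(ii)] Let $\G_0\subseteq[1/b,1/a]^p$ be non-empty, closed and convex. Let $B_0$ be
the value of $H$ at the minimizer of the strongly convex function $f+K_0H$ over $\G_0$.
For every $B\in[\min_{\G_0}H,\,B_0]$, condition \eqref{eq:growth} holds on
$\G=\{\gamma\in\G_0:H(\gamma)\le B\}$.
\end{enumerate}
\end{theorem}

\begin{remark}
When $\G_0$ consists of box, group or order constraints, part (ii) has the loss and the
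algorithm of Theorem~2 in \citet{duan}, on a constraint set allowed there. It gives the
conclusion of that theorem without (A1)--(A3). The level $B_0$ can be computed by
Theorem~\ref{thm:global}. If $\G_0$ is the box and $\beta=0$, the range of budgets has
positive length unless the model that prunes every predictor is already stationary
for $f$.
\end{remark}

\section{An entropic prior for high-dimensional data}

For $b\ge1$, we have $\int_{1/b}^\infty\frac12\omega(x)\,dx=\frac18\log b+\frac14$.
Thus a prior can exceed the threshold with $b=p$ while its slope stays of order
$\log p$. A convenient choice is the \emph{entropic prior}
\begin{equation}\label{eq:prior}
\psi(x)=\tfrac12\lambda^2x+\tfrac14\ent(x).
\end{equation}
It has $\kappa\ge a/8$, so Theorem~\ref{thm:global}(i) applies.

\subsection{Acceleration}

The rate of \eqref{eq:dc} deteriorates as $b$ grows. A different splitting avoids this.
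By Theorem~\ref{thm:curv}, $2c\sum_j\ent(\gamma_j)-f$ is convex in $\gamma$. Linearizing
this function in place of $h$ gives the DC step
\begin{equation}\label{eq:fast}
\gamma^{(t+1)}=\underset{z\in\G}{\arg\min}\
\Bigl\{\langle\nabla f(\gamma^{(t)}),z\rangle+\sum_{j=1}^p\psi(z_j)+2c\KL(z,\gamma^{(t)})\Bigr\}.
\end{equation}
For \eqref{eq:prior} on the box, one sets
$\log(bz_j)=\{2c\log(b\gamma_j^{(t)})-\partial_jf(\gamma^{(t)})-\lambda^2/2\}/(2c+\frac14)$
and truncates $z_j$ to $[1/b,1/a]$.

\begin{theorem}\label{thm:fast}
Suppose $\psi''(x)\ge1/(4x)$ on $[1/b,1/a]$. For all $X$, $y$, $\G$,
$\gamma^{(0)}\in\G$ and $t\ge1$, the iterates \eqref{eq:fast} satisfy
\[
F(\gamma^{(t)})-F^\star\le\bigl(2c+\tfrac14\bigr)
\Bigl(1-\frac1{16c+2}\Bigr)^t\KL(\gamma^\star,\gamma^{(0)}).
\]
\end{theorem}

Since $\KL(\gamma^\star,\gamma^{(0)})\le(p/a)\{1+\log(b/a)\}$, the number of iterations
needed is of order $c=a_0+n/2$, times a factor logarithmic in $c$, $p$, the box limits
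and the accuracy.

\subsection{Estimation and variable selection}

We now check that the mode is a useful estimator. Let $y=X\theta^\circ+\sigma\xi$ with
$\xi\sim\text{N}(0,I_n)$, where $X$ has unit-norm columns and $\theta^\circ$ has support
$T$ of size $s$. We use the usual compatibility condition: for some $\phi\in(0,1]$,
\begin{equation}\label{eq:compat}
\phi^2\|v_T\|_1^2\le s\|Xv\|^2\qquad\text{whenever }\|v_{T^c}\|_1\le4\|v_T\|_1 .
\end{equation}

\begin{theorem}\label{thm:stat}
Assume \eqref{eq:compat}, $p\ge2$, $1\le s\le n/2$ and $a_0\le n/2$. Let $\G$ be the box
with $b=p$ and $a=1/(2n)$. Let $1024\log(np)\le\lambda^2\le n$ with $\lambda>0$, and
suppose $\lambda^2\le2\psi'\le3\lambda^2$, as holds for \eqref{eq:prior}. Put
$\bar\sigma=2\sigma+2\lambda\|\theta^\circ\|_1/n+(2b_0/n)^{1/2}$. With probability at
least $1-4/(n^2p)-2e^{-n/32}$, the estimate $\hat\theta$ at a minimizer of $F$ satisfies
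\[
\|X(\hat\theta-\theta^\circ)\|^2\le\frac{9\bar\sigma^2\lambda^2s}{\phi^2},\qquad
\|\hat\theta-\theta^\circ\|_1\le\frac{15\bar\sigma\lambda s}{\phi^2}.
\]
If also $\max_{j\ne k}|x_j^\top x_k|\le\phi^2/(30s)$ and
$\min_{j\in T}|\theta^\circ_j|\ge4\bar\sigma\lambda$, then on the same event
$\{j:d_j<b\}=T$.
\end{theorem}

\begin{remark}
We have not optimized the constants. With $\lambda^2\asymp\log(np)$ and
$\bar\sigma\asymp\sigma$, these are the lasso rates \citep{bickel} for $p\ge n$. The
design conditions serve only the statistical conclusions; the algorithms find the mode
whether or not they hold. The theorem also covers the type-II estimate of
Theorem~\ref{thm:typeII}(ii) on the box at $B=B_0$, which minimizes $f+K_0H$. Taking
$\beta$ to be a large multiple of $\log(np)$ gives $\lambda^2=2K_0\beta\asymp\log^2(np)$.
\end{remark}

\section{Discussion}

For monotone shrinkage priors, the sign of $\kappa$ settles whether the posterior mode
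can be found efficiently on every normalized data set, assuming
$\mathrm P\ne\mathrm{NP}$. Whenever it can, the DC algorithm converges to it. Some cases
remain outside our results. We require $\G$ to be convex in the variances, so we do not
cover every set of precisions that \citet{duan} allows. For non-monotone $\psi$, we have
shown that $\kappa\ge0$ is sufficient, but not that it is necessary. Finally,
Theorem~\ref{thm:sharp} concerns the worst case, and does not preclude good behavior
below the threshold on particular designs.

\appendix
\section{Proof}

We write $\circ$ for the entrywise product, and set
\[
S=X^\top C^{-1}X,\qquad q=X^\top C^{-1}y .
\]
The Woodbury identity gives $\hat\theta=\Gamma q$ and
$(X^\top X+D)^{-1}=\Gamma-\Gamma S\Gamma$. In particular, $0\preceq S\preceq\Gamma^{-1}$.

\subsection{Proof of Theorem \ref{thm:curv}}

\begin{proof}
Since $\partial_kC^{-1}=-C^{-1}x_kx_k^\top C^{-1}$, we have $\partial_kS_{jj}=-S_{jk}^2$,
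$\partial_kq_j=-S_{jk}q_k$ and $\partial_kr=-q_k^2/2$. Hence
\begin{equation}\label{eq:deriv}
\partial_jf=\tfrac12S_{jj}-\frac{c\,q_j^2}{2r},\qquad
\nabla^2f=-\tfrac12S\circ S+\frac cr\diag(q)\Bigl(S-\frac{qq^\top}{4r}\Bigr)\diag(q).
\end{equation}
By Cauchy--Schwarz, $(v^\top q)^2\le(v^\top Sv)(y^\top C^{-1}y)\le2r\,v^\top Sv$ for all
$v$. Also, $C\succeq I_n+\gamma_jx_jx_j^\top$ gives
$S_{jj}\le\|x_j\|^2/(1+\gamma_j\|x_j\|^2)$. Therefore
\begin{equation}\label{eq:basic}
qq^\top\preceq2rS,\qquad S_{jj}\le\frac1{1+\gamma_j},\qquad q_j^2\le2r .
\end{equation}
As $S\circ S\succeq0$, we obtain
$\nabla^2f\preceq(c/r)\diag(q)\Gamma^{-1}\diag(q)\preceq2c\,\Gamma^{-1}$.

For the lower bound, the second term of the Hessian in \eqref{eq:deriv} is positive
semidefinite by \eqref{eq:basic}. It remains to bound $S\circ S$. From
$2|v_jv_k|\le v_j^2\gamma_k/\gamma_j+v_k^2\gamma_j/\gamma_k$,
\[
v^\top(S\circ S)v\le\sum_j\frac{v_j^2}{\gamma_j}\sum_k\gamma_kS_{jk}^2 .
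\]
Because $S_{jj}\le\|x_j\|\,\|C^{-1}x_j\|\le\|C^{-1}x_j\|$, the inner sum satisfies
\[
\sum_k\gamma_kS_{jk}^2=x_j^\top C^{-1}(C-I_n)C^{-1}x_j
=S_{jj}-\|C^{-1}x_j\|^2\le S_{jj}-S_{jj}^2 .
\]
The maximum of $u-u^2$ over $0\le u\le1/(1+\gamma_j)$ is $1/4$ if $\gamma_j\le1$, and
$\gamma_j/(1+\gamma_j)^2$ otherwise. In both cases it equals $\gamma_j\omega(\gamma_j)$.
Thus $S\circ S\preceq\diag\{\omega(\gamma_j)\}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:global}}

\begin{proof}
\textbf{1. The surrogate.} Write $\gamma=\gamma^{(t)}$ and $m_j=m_j(\gamma)$, and view
$h$ as a function of the variances. The update \eqref{eq:dc} minimizes
\[
M(z)=\sum_j\Bigl\{\tfrac12\log z_j+\psi(z_j)+m_j\Bigl(\frac1{z_j}-\frac1{\gamma_j}\Bigr)\Bigr\}-h(\gamma).
\]
Convexity of $h$ in the precisions gives $M\ge F$. Hence $F(\gamma^{(t+1)})\le M(z)$ for
all $z\in\G$. By the chain rule, $\partial h/\partial\gamma_j=m_j/\gamma_j^2$. By
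\eqref{eq:basic},
\[
0<\frac{m_j}{\gamma_j^2}=\frac1{2\gamma_j}-\frac{S_{jj}}2+\frac{c\,q_j^2}{2r}\le\frac b2+c .
\]
The identity
$1/z_j-1/\gamma_j=-(z_j-\gamma_j)/\gamma_j^2+(z_j-\gamma_j)^2/(z_j\gamma_j^2)$ and the
bound $1/z_j\le b$ now give
\begin{equation}\label{eq:surr}
M(z)\le\sum_j\bigl\{\tfrac12\log z_j+\psi(z_j)\bigr\}-h(\gamma)
-\langle\nabla h(\gamma),z-\gamma\rangle+\tfrac L2\|z-\gamma\|^2 .
\end{equation}
By Theorem~\ref{thm:curv} and $\omega(x)\le1/x^2$, the function
$-h=f-\frac12\sum_j\log\gamma_j$ is convex in the variances, so it lies above its
tangent plane. Consequently,
\begin{equation}\label{eq:prox}
F(\gamma^{(t+1)})\le F(z)+\tfrac L2\|z-\gamma^{(t)}\|^2\qquad\text{for all }z\in\G .
\end{equation}

\noindent\textbf{2. The rate.} Theorem~\ref{thm:curv} gives $\nabla^2F\succeq\kappa I_p$
on the box. This proves the claims about stationary points and the bound on
$\|\gamma^{(t)}-\gamma^\star\|$. Let $\gamma^\star$ be a minimizer and
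$e_t=F(\gamma^{(t)})-F^\star$. Taking $z=(1-\alpha)\gamma^{(t)}+\alpha\gamma^\star$ in
\eqref{eq:prox}, with $\alpha\in[0,1]$, yields
\[
e_{t+1}\le(1-\alpha)e_t+\tfrac\alpha2\{L\alpha-\kappa(1-\alpha)\}\|\gamma^{(t)}-\gamma^\star\|^2 .
\]
If $\kappa>0$, the choice $\alpha=\kappa/(\kappa+L)$ removes the last term and gives
\eqref{eq:rate}. If $\kappa=0$, take $\alpha=2/(t+2)$ and put
$W=L\operatorname{diam}(\G)^2$. Then $e_1\le W/2$, and $e_t\le2W/(t+2)$ implies
$e_{t+1}\le2W(t+1)/(t+2)^2\le2W/(t+3)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sharp}}

\begin{proof}
\textbf{1. Removing the noise variance.} For $Q\succeq0$ and a vector $w$, define
\[
J(\gamma;Q,w)=\tfrac12\log|I+Q\Gamma|-\tfrac12U(\gamma)+\sum_j\psi(\gamma_j),\qquad
U(\gamma)=w^\top(Q+\Gamma^{-1})^{-1}w .
\]
Suppose $(X_1,y_1)$ has $n_1$ rows, with $X_1^\top X_1=Q$ and $X_1^\top y_1=w$, so that
$0\le U\le\|y_1\|^2$. Pad it with $n-n_1$ observations having predictors $0$ and response
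$1$. For the padded data, $r=R-U/2$ with $R=c+b_0-a_0+(\|y_1\|^2-n_1)/2$. Thus
\begin{equation}\label{eq:pad}
F-c\log R-J=c\log\Bigl(1-\frac U{2R}\Bigr)+\frac U2 .
\end{equation}
For fixed $(X_1,y_1)$, the right side tends to zero in $C^2$ on the box as $n\to\infty$.
If instead $n_1$ and $\|y_1\|^2$ are $O(p)$ and $n=p^2$, it is $O(1)$ uniformly on the box.

For $Q\succ0$, differentiation as in \eqref{eq:deriv} gives
\begin{equation}\label{eq:J}
\partial_jJ=\tfrac12(S_{jj}-q_j^2)+\psi'(\gamma_j),\qquad
\nabla^2J=\diag\{\psi''(\gamma_j)\}-\tfrac12S\circ S+qq^\top\circ S,
\end{equation}
where $S=(Q^{-1}+\Gamma)^{-1}$, $\hat\theta=(Q+\Gamma^{-1})^{-1}w$ and
$q=\Gamma^{-1}\hat\theta=w-Q\hat\theta$.

\medskip
\noindent\textbf{2. A non-convex block.} By $\kappa<0$, \eqref{eq:omega} and continuity,
there are $x_0\in(1/b,1/a)$ and integers $N>2k>0$ such that $\nu=N/(2k)$ satisfies
\begin{equation}\label{eq:viol}
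\psi''(x_0)<\frac{\nu}{2(1+\nu x_0)^2}.
\end{equation}
Let $\Pi$ be the $N\times N$ matrix with
$\Pi_{ij}=(2/N)\sum_{l=1}^k\cos\{2\pi l(i-j)/N\}$. It is the orthogonal projector onto the
Fourier modes $\pm1,\dots,\pm k$. So it is circulant, has rank $2k$ and diagonal $1/\nu$,
and $\Pi\one=0$. For $\delta\in(0,1)$, put
\[
Q_0=(1-\delta)\nu\Pi+\delta I_N,\qquad J_0(\gamma)=J(\gamma;Q_0,\tau\one),
\]
with $\tau>0$ to be chosen. The matrix $Q_0$ has unit diagonal. Its eigenvalues are
$\nu_\delta=(1-\delta)\nu+\delta$, with multiplicity $2k$, and $\delta$, whose eigenspace
contains $\one$. The function $J_0$ is invariant under cyclic shifts of the coordinates.
On constant vectors, with $z=x/(1+\delta x)$ and $\ell=\tau^2/2$, we have
$J_0(x\one)=N\{G(z)-\ell z\}$, where
\[
G(z)=\frac1{2\nu}\log(1+\nu_\delta x)+\frac{\nu-1}{2\nu}\log(1+\delta x)+\psi(x).
\]
Here $G$ is $C^2$ on a compact interval, and $G'>0$ because $\psi'\ge0$. At $\delta=0$,
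\eqref{eq:viol} says $G''(x_0)<0$. We fix $\delta>0$ small enough that $G''<0$ on some
open interval $I$.

\medskip
\noindent\textbf{3. Spurious stationary points.} By Sard's theorem, choose $\ell\in G'(I)$
that is a regular value of $G'$ and differs from $G'$ at both endpoints. Then
$G(z)-\ell z$ has a strict local maximum at some $z_0\in I$. Minimizing on each side of
$z_0$ gives local minimizers $z_1<z_0<z_2$. Each is non-degenerate: it is either interior
with $G''>0$, or an endpoint with $G'\ne\ell$. These points vary in a $C^1$ way with
$\ell$, and the difference of the two minimum values has derivative
$\pm(z_2-z_1)\ne0$. After a small change of $\ell$, the two values differ.

Let $x$ correspond to $z_1$ or $z_2$. We claim that $x\one$ is a non-degenerate local
minimizer of $J_0$ on the whole box. By cyclic invariance, all partial derivatives at
$x\one$ are equal. If $x$ is an endpoint, they are non-zero and $J_0$ increases to first
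order in every feasible direction. If $x$ is interior, they vanish, and \eqref{eq:J} gives
\[
\nabla^2J_0(x\one)=\psi''(x)I_N-\tfrac12S\circ S+\frac{\tau^2}{(1+\delta x)^2}S .
\]
The vector $\one$ is an eigenvector for the smallest eigenvalue of $S$. It is also one for
the largest eigenvalue of $S\circ S$, which has non-negative entries and equal row sums.
So the smallest eigenvalue of the Hessian is $N^{-1}\frac{d^2}{dx^2}J_0(x\one)>0$, proving
the claim.

Take $X_1=Q_0^{1/2}$ and $y_1=\tau Q_0^{-1/2}\one$, and pad. By \eqref{eq:pad}, for large
$n$ the function $F$ has two strict local minimizers with different values. Moreover,
$x\mapsto F(x\one)$ is larger at the point corresponding to $z_0$ than at those
corresponding to $z_1$ and $z_2$. It therefore has a non-optimal local maximum between
them. Since $F$ is also cyclically invariant, $\nabla F=0$ there. This proves (i).

\medskip
\noindent\textbf{4. A block with two optimal states.} We now choose $\tau$ differently. As
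$G$ is not convex, its convex envelope has an affine piece that touches $G$ at two distinct
points. Let $\ell$ be its slope, which is positive since $G'>0$. Both points minimize
$G(z)-\ell z$.

Let $\mathcal M$ be the set of global minimizers of $J_0$, and $J_0^\star$ the minimum. If
$\mathcal M$ were a single point, cyclic invariance would make it a constant vector. But
then both constant vectors just found would lie in $\mathcal M$. So $\mathcal M$ contains
two points $\gamma\ne\gamma'$.

These points have different $\hat\theta$. Otherwise they would share $q=w-Q_0\hat\theta$,
and $\hat\theta=\Gamma q$ would give $\gamma_j=\gamma_j'$ whenever $q_j\ne0$. When $q_j=0$,
\eqref{eq:J} gives $\partial_jJ_0>0$ at both points, forcing $\gamma_j=\gamma_j'=1/b$.

Fix $i$ such that $\zeta(\gamma)=\hat\theta_i(\gamma)$ is not constant on $\mathcal M$.
Write its minimum and maximum on $\mathcal M$ as $\bar\zeta-\rho$ and $\bar\zeta+\rho$, with
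$\rho>0$. Let $\chi(\gamma)$ be $\{\zeta(\gamma)-\bar\zeta\}/\rho$ truncated to $[-1,1]$.

\medskip
\noindent\textbf{5. Reduction from maximum cut.} \citet{alimonti} proved that maximum cut is
APX-complete on graphs of maximum degree three. Thus there is $\epsilon_1>0$ such that,
unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always finds a cut of size at
least $(1-\epsilon_1)\mathrm{mc}$ in such a graph, where $\mathrm{mc}$ is the maximum cut
size. Let $(V,E)$ be such a graph, with adjacency matrix $A$. We may delete isolated
vertices, so that $\mathrm{mc}\ge|E|/2\ge|V|/4$.

Use one block $\gamma^v\in[1/b,1/a]^N$ per vertex, so $p=N|V|$. For $0<\epsilon\le\delta/6$,
with $e_i$ the $i$-th unit vector, set
\[
Q=I\otimes Q_0+\epsilon A\otimes e_ie_i^\top,\qquad
w^v=\tau\one+\epsilon\deg(v)\bar\zeta e_i .
\]
Below, $O(\cdot)$ and $o(\cdot)$ terms in $\epsilon$ refer to $\epsilon\to0$, and are uniform
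in the graph and in $\gamma$.

We expand $J=J(\gamma;Q,w)$ in $\epsilon$. The log-determinant has zero derivative at
$\epsilon=0$, because $(I\otimes Q_0+\Gamma^{-1})^{-1}$ is block diagonal and $A$ has zero
diagonal. With $\zeta_v=\zeta(\gamma^v)$, the derivative of $-U/2$ at $\epsilon=0$ is
$\sum_{uv\in E}\zeta_u\zeta_v-\bar\zeta\sum_v\deg(v)\zeta_v$. The second derivatives are
$O(|V|)$, since $\|A\|\le3$ and $\|(Q+\Gamma^{-1})^{-1}\|\le1/a$. With
$J_V=|V|J_0^\star-\epsilon\bar\zeta^2|E|$, we obtain
\begin{equation}\label{eq:expand}
J=J_V+\sum_v\{J_0(\gamma^v)-J_0^\star\}
+\epsilon\sum_{uv\in E}(\zeta_u-\bar\zeta)(\zeta_v-\bar\zeta)+O(\epsilon^2)|V| .
\end{equation}
Choosing $\gamma^v\in\mathcal M$ with $\zeta_v=\bar\zeta\pm\rho$ according to a maximum cut
gives
\begin{equation}\label{eq:upper}
\min J\le J_V+\epsilon\rho^2(|E|-2\,\mathrm{mc})+O(\epsilon^2)|V| .
\end{equation}
For a lower bound, let $g=|\zeta-\bar\zeta-\rho\chi|$, which is continuous and vanishes on
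$\mathcal M$. Put $\chi_v=\chi(\gamma^v)$. Replacing each $\zeta_v-\bar\zeta$ by $\rho\chi_v$
changes the edge sum in \eqref{eq:expand} by at most $C_1\sum_vg(\gamma^v)$, where
$C_1=3\max|\zeta-\bar\zeta|$. For each $\eta>0$, the function $J_0-J_0^\star$ is bounded away
from zero on the compact set $\{g\ge\eta\}$. Hence
$C_1\epsilon g-(J_0-J_0^\star)\le C_1\epsilon\eta$ everywhere, once $\epsilon$ is small. It
follows that, for all $\gamma$,
\begin{equation}\label{eq:lower}
J\ge J_V+\epsilon\rho^2\sum_{uv\in E}\chi_u\chi_v-o(\epsilon)|V| .
\end{equation}

Next we build the data. For each vertex, take the $N$ rows of
$B_v=\{Q_0-\epsilon\deg(v)e_ie_i^\top\}^{1/2}$, placed in block $v$, with responses
$B_v^{-1}w^v$. For each edge $uv$, take one row with $\sqrt\epsilon$ in column $i$ of blocks
$u$ and $v$, zeros elsewhere, and response $0$. Then $X_1^\top X_1=Q$ and $X_1^\top y_1=w$.
For fixed $\epsilon$, the entries come from a finite list that does not depend on the graph.
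Round each toward zero to a fixed rational within $\epsilon^2$. The column norms stay at most
one. Each row and column has a bounded number of non-zero entries, so $Q$ changes by
$O(\epsilon^2)$ in operator norm, and $w$ by $O(\epsilon^2)$ per entry. Thus $J$ changes by
$O(\epsilon^2)|V|$, and \eqref{eq:upper} and \eqref{eq:lower} remain valid. Finally, pad to
$n=p^2$.

Suppose an algorithm returns $\gamma$ with $F(\gamma)\le F^\star+\epsilon^2p$. If $|V|$
exceeds a constant depending on $\epsilon$, then \eqref{eq:pad} gives
$J(\gamma)\le\min J+2\epsilon^2p$. Smaller graphs are solved by enumeration. By
\eqref{eq:upper} and \eqref{eq:lower},
\[
\sum_{uv\in E}\chi_u\chi_v\le|E|-2\,\mathrm{mc}+o(1)|V| .
\]
As $\chi$ is a fixed continuous function on a compact set, a finite table gives values in
$[-1,1]$ within $\epsilon$ of each $\chi_v$. This changes the sum by $O(\epsilon)|V|$. The sum
is affine in each value, so we can move the values to $\pm1$ one at a time without increasing
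it. For a sign vector, the sum equals $|E|$ minus twice the cut size. We obtain a cut of size
at least $\mathrm{mc}-o(1)|V|$, which is at least $(1-\epsilon_1)\mathrm{mc}$ for a small
enough fixed $\epsilon$. This proves (ii) with $\epsilon_0=\epsilon^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:typeII}}

We use two facts here and in the next proof. By Theorem~\ref{thm:curv}, both
$f+\frac18\sum_j\ent(\gamma_j)$ and $2c\sum_j\ent(\gamma_j)-f$ are convex, so
\begin{equation}\label{eq:rel}
-\tfrac18\KL(z,\gamma)\le f(z)-f(\gamma)-\langle\nabla f(\gamma),z-\gamma\rangle\le2c\KL(z,\gamma).
\end{equation}
Also, let $\bar\gamma$ minimize a differentiable $\Phi$ over a convex set, and suppose
$\Phi-K\sum_j\ent(\gamma_j)$ is convex. The tangent inequality and first-order optimality give
\begin{equation}\label{eq:three}
\Phi(z)\ge\Phi(\bar\gamma)+K\KL(z,\bar\gamma)\qquad\text{for all $z$ in the set.}
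\end{equation}

\begin{proof}
\textbf{1. Growth implies convergence.} For $z,\gamma$ in the box, we claim
\[
\KL(z,\gamma)\le\{1+\log(b/a)\}\KL(\gamma,z).
\]
Write $z_j=\gamma_je^u$ with $|u|\le\log(b/a)$. The $j$-th terms of the two divergences are
$\gamma_j(ue^u-e^u+1)$ and $\gamma_j(e^u-1-u)$. Both vanish at $u=0$ together with their first
derivatives, and the ratio of their second derivatives is $1+u$. This proves the claim.

By \eqref{eq:growth}, $\gamma^\star$ is the global minimizer. Let $\gamma\in\G$ and
$\Delta=f(\gamma)-f(\gamma^\star)$. Apply \eqref{eq:rel}, then \eqref{eq:growth} to one half of
$\Delta$, and then the claim:
\begin{equation}\label{eq:star}
\begin{aligned}
\langle\nabla f(\gamma),\gamma-\gamma^\star\rangle
&\ge\Delta-\tfrac18\KL(\gamma^\star,\gamma)\\
&\ge\tfrac12\Delta+\Bigl\{\frac{K_0-1/8}2-\frac{1+\log(b/a)}8\Bigr\}\KL(\gamma,\gamma^\star)\\
&=\tfrac12\Delta+\tfrac5{16}\KL(\gamma,\gamma^\star)
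\ \ge\ \tfrac12\Delta+\tfrac a8\|\gamma-\gamma^\star\|^2 .
\end{aligned}
\end{equation}
The last step uses $\ent''\ge a$. Thus no $\gamma\ne\gamma^\star$ is stationary.

Now let $\gamma=\gamma^{(t)}$. Bounding the logarithm in \eqref{eq:surr} by its tangent gives
\[
f(\gamma^{(t+1)})\le f(\gamma)+\langle\nabla f(\gamma),z-\gamma\rangle+\tfrac L2\|z-\gamma\|^2
\qquad\text{for all }z\in\G .
\]
Take $z=\gamma+\alpha(\gamma^\star-\gamma)$ with $\alpha=a/(4L)\le1$. By \eqref{eq:star}, the
quadratic terms cancel, and
$f(\gamma^{(t+1)})-f(\gamma^\star)\le(1-\mu)\Delta\le\Delta/(1+\mu)$ with $\mu=a/(8L)$.

\medskip
\noindent\textbf{2. The budget implies growth.} If $B=\min_{\G_0}H$, then $\G$ is a single
point by strict convexity, and \eqref{eq:growth} is trivial. Otherwise, for $K\ge K_0$, let
$\gamma_K$ be the unique minimizer of $f+KH$ over $\G_0$. By uniqueness and compactness,
$\gamma_K$ is continuous in $K$. As $f$ is bounded on $\G_0$, we have
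$H(\gamma_K)\to\min_{\G_0}H$ as $K\to\infty$. Since $H(\gamma_{K_0})=B_0$, some $K\ge K_0$ has
$H(\gamma_K)=B$. For $\gamma\in\G$, \eqref{eq:three} applied to $f+KH$ gives
\[
f(\gamma)-f(\gamma_K)\ge(K-\tfrac18)\KL(\gamma,\gamma_K)+K\{B-H(\gamma)\}.
\]
The last term is non-negative, so \eqref{eq:growth} holds with $\gamma^\star=\gamma_K$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:fast}}

\begin{proof}
Let
$\Phi(z)=f(\gamma^{(t)})+\langle\nabla f(\gamma^{(t)}),z-\gamma^{(t)}\rangle+\sum_j\psi(z_j)+2c\KL(z,\gamma^{(t)})$,
which $\gamma^{(t+1)}$ minimizes over $\G$. By \eqref{eq:rel},
$F(z)\le\Phi(z)\le F(z)+(2c+\frac18)\KL(z,\gamma^{(t)})$. Applying \eqref{eq:three} with
$K=2c+\frac14$ and $z=\gamma^\star$ gives
\[
F(\gamma^{(t+1)})-F^\star+(2c+\tfrac14)\KL(\gamma^\star,\gamma^{(t+1)})
\le(2c+\tfrac18)\KL(\gamma^\star,\gamma^{(t)}).
\]
Dropping the loss gap shows that $\KL(\gamma^\star,\gamma^{(t)})$ contracts by the factor
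$(2c+\frac18)/(2c+\frac14)=1-1/(16c+2)$. Dropping the divergence on the left then gives the
stated bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:stat}}

\begin{proof}
Let $\xi_\perp$ be the projection of $\xi$ onto the orthogonal complement of
$\{x_j:j\in T\}$, a space of dimension at least $n/2$. Since $\lambda/16\ge2\sqrt{\log(np)}$,
Gaussian and chi-square tail bounds show that, with the stated probability,
\[
\|X^\top\xi\|_\infty\le\frac\lambda{16},\qquad\|X^\top\xi_\perp\|_\infty\le\frac\lambda{16},\qquad
\|\xi\|^2\le4n,\qquad\|\xi_\perp\|^2\ge\frac n4 .
\]
We work on this event. At a minimizer $\gamma$, put $e=C^{-1}y=y-X\hat\theta$,
$\hat\sigma=(r/c)^{1/2}$ and $\eta=\lambda\hat\sigma$. Then $q=X^\top e$, and
\begin{equation}\label{eq:energy}
\|e\|^2+\sum_j\gamma_jq_j^2=y^\top e=2c\hat\sigma^2-2b_0\le2n\hat\sigma^2 .
\end{equation}

\noindent\textbf{1. Stationarity.} By \eqref{eq:deriv},
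$2\partial_jF=S_{jj}+2\psi'(\gamma_j)-q_j^2/\hat\sigma^2$. If $\gamma_j>1/p$, then
$\partial_jF\le0$, so $|q_j|\ge\eta$. In that case \eqref{eq:energy} gives
$\gamma_j\le2n/\lambda^2<1/a$. The upper limit on $\gamma_j$ is therefore never active, and
$\partial_jF\ge0$ for every $j$. As $S_{jj}+2\psi'\le4\lambda^2$, we conclude
\begin{equation}\label{eq:kkt}
|q_j|\le2\eta\ \text{ for all }j,\qquad|q_j|\ge\eta\ \text{ if $j$ is not pruned.}
\end{equation}

\noindent\textbf{2. The noise level.} By \eqref{eq:energy} and \eqref{eq:kkt},
\[
2c\hat\sigma^2-2b_0=q^\top\theta^\circ+\sigma\xi^\top e
\le2\eta\|\theta^\circ\|_1+2\sigma\sqrt{2cn}\,\hat\sigma .
\]
Dividing by $2c\ge n$ and solving the quadratic inequality gives $\hat\sigma\le\bar\sigma$. For
a lower bound, split $\|\hat\theta\|_1=\sum_j\gamma_j|q_j|$ into unpruned and pruned coordinates.
This gives $\|\hat\theta\|_1\le2n\hat\sigma^2/\eta+2\eta\le4n\hat\sigma/\lambda$. Hence
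\[
\sigma\|\xi_\perp\|^2=\xi_\perp^\top(e+X\hat\theta)\le\|\xi_\perp\|\sqrt{2n}\,\hat\sigma+\frac{n\hat\sigma}4 .
\]
So $\sigma\le(2\sqrt2+1)\hat\sigma\le4\hat\sigma$, and therefore
$\sigma\|X^\top\xi\|_\infty\le\eta/4$.

\medskip
\noindent\textbf{3. Estimation.} For every $j$, we have
$q_j\hat\theta_j=\gamma_jq_j^2\ge\eta|\hat\theta_j|-\eta^2/(4p)$. This follows from
\eqref{eq:kkt} if $j$ is not pruned, and from $(|q_j|-\eta/2)^2\ge0$ if $\gamma_j=1/p$. Let
$v=\hat\theta-\theta^\circ$, so that $Xv=\sigma\xi-e$ and
$\|Xv\|^2=\sigma\xi^\top Xv-q^\top v$. Using the inequality just shown on $T^c$ and
\eqref{eq:kkt} on $T$,
\[
\|Xv\|^2+\tfrac34\eta\|v_{T^c}\|_1\le\tfrac94\eta\|v_T\|_1+\tfrac14\eta^2 .
\]
If $\|v_T\|_1\le\eta/3$, then $\|Xv\|^2\le\eta^2$ and $\|v\|_1\le5\eta/3$. Otherwise the right
side is at most $3\eta\|v_T\|_1$, so $\|v_{T^c}\|_1\le4\|v_T\|_1$, and \eqref{eq:compat} gives
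$\|Xv\|^2\le3\eta\sqrt s\,\|Xv\|/\phi$. In both cases, $\|Xv\|^2\le9\eta^2s/\phi^2$ and
$\|v\|_1\le15\eta s/\phi^2$. As $\eta\le\bar\sigma\lambda$, the two bounds follow.

\medskip
\noindent\textbf{4. Selection.} Under the additional assumptions,
$|x_j^\top Xv-v_j|\le\eta/2$. Since $q_j=\sigma x_j^\top\xi-x_j^\top Xv$, we get
$|q_j+v_j|\le3\eta/4$. For $j\notin T$, $v_j=\gamma_jq_j$ has the sign of $q_j$. Thus
$|q_j|<\eta$, and $j$ is pruned by \eqref{eq:kkt}. If some $j\in T$ were pruned, then
\[
|\theta_j^\circ|\le|\hat\theta_j|+|v_j|\le\frac{2\eta}p+2\eta+\frac{3\eta}4<4\bar\sigma\lambda,
\]
a contradiction.
\end{proof}

\begin{remark}
Several steps use known techniques. The first bound on $S\circ S$ is the weighted Schur test.
For known noise variance, the convexity of $-h$ in the variances is due to \citet{seeger}. The
passage from \eqref{eq:prox} to a rate follows \citet{mairal}, the proof of
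Theorem~\ref{thm:fast} follows the relative smoothness analysis of \citet{lu}, and Step~3 of
the last proof adapts the lasso argument of \citet{bickel}. The idea that a curved constraint
can offset non-convexity appears, in Euclidean form, in \citet{balashov}. What is new here is
the bound $\omega$, its sharpness for every monotone shrinkage prior, and the resulting
guarantees for arbitrary data.
\end{remark}

\end{document}
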